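\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lone}{\mathbb{L}^1}
\newcommand{\ph}{\widehat{\mathtt p}}
\newcommand{\eps}{\varepsilon}

\title{An area law for the cost of density estimation for Fokker-Planck equations with diagonal diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We approximate the solution of the Fokker-Planck equation on $\R^d$ by an equal-count histogram whose sample is regenerated in every cell. We assume Lipschitz coefficients, diagonal uniformly elliptic diffusion, a product initial density, and data of polynomial size. For expected $\Lone$-error $\eps$, one evaluation of the histogram costs a polynomial in $d/\eps$, times a factor that measures the dependence between the first $k$ and the last $d-k$ coordinates. At every fixed time the cost is polynomial for finite-range chains with smooth state-dependent diffusion and sub-Gaussian initial data. For additive noise and Gaussian initial data, mean-field and summable power-law couplings are also covered. No weak coupling, convexity or mixing is assumed. On planar lattices with additive noise and bounded interactions, at times of order $\log d$, the bound is $\exp(\mathcal O(\sqrt d\log d))$. Cost $\exp(o(\sqrt d))$ there would give a subexponential test for noisy codewords of linear codes.
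\end{abstract}

\section{Introduction}

Let $d\in\mathbb N$ and $T\ge1$, and let $p_0$ be a probability density on $\R^d$. We ask how much work it takes to approximate, in the $\Lone$-norm and for large $d$, the solution of the \emph{Fokker-Planck equation}
\begin{equation}\label{fpe}
\partial_tp=-\sum_{i=1}^d\partial_{x_i}(b_ip)+\frac12\sum_{i=1}^d\partial_{x_i}^2(\sigma_i^2p)\quad\text{in }(0,T]\times\R^d,\qquad p(0,\cdot)=p_0 .
\end{equation}
By $p(T,\cdot)$ we mean the density of $X_T$, where
\begin{equation}\label{sde}
\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,\qquad \sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d),\qquad X_0\sim p_0 .
\end{equation}
The Euler scheme with step $\tau=T/J$, times $t_j=j\tau$ and independent standard normal vectors $\xi^j$ is
\begin{equation}\label{euler}
Y^{j+1}=Y^j+\tau b(Y^j)+\sqrt\tau\,\sigma(Y^j)\xi^{j+1},\qquad Y^0=X_0 .
\end{equation}
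We write $p^J$ for the density of $Y^J$.

Jensen, Merle and Prohl \cite{JMP} draw $M$ copies of $Y^J$ and form a histogram on Gessaman's partition \cite{Ges}, which splits one coordinate after another into cells of equal count. Building on \cite{LN}, they prove convergence in fixed dimension. They name the growth of $M$ with $d$ as the drawback of the method, and suggest the bootstrap as a partial remedy. The growth is exponential even in the simplest case.

\begin{example}\label{ex:gauss}
Let $p$ be a product of one-dimensional Gaussian densities $g$. The supremum $\vartheta$ of $|I|^{-1/2}\int_I\sqrt g$ over intervals $I$ is attained, does not depend on $g$, and is less than $1$ by the Cauchy--Schwarz inequality. A histogram $\ph$ with masses $w_r$ on $R$ axis-parallel boxes, $\sum w_r\le1$, thus satisfies $\int(p\,\ph)^{1/2}\le\vartheta^d\sum\sqrt{w_r}\le\vartheta^d\sqrt R$. Hence $\|p-\ph\|_{\Lone}\ge1-\vartheta^d\sqrt R$. In \cite{JMP}, $R\le M$.
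\end{example}

Several other methods aim at large $d$. Tensor trains have been used for bead-spring models \cite{DKO}, and rank bounds are known for Gaussian densities \cite{RDGS}. Block particle filters have dimension-free errors for local marginals under weak interaction \cite{RvH}. Particle methods that sweep through the coordinates were introduced in \cite{BCJKZ,NLS}, with stability in $d$ shown for special models. Annealed Langevin methods can condition on observations in polynomial time, given log-concavity, or local log-concavity and a warm start \cite{XGP}. We know of no earlier polynomial bound for the full density of a general nonlinear, strongly coupled chain at an arbitrary time.

Example \ref{ex:gauss} forces exponentially many cells, but one evaluation visits only one branch of the tree. It is therefore enough to refill the sample along that branch.

\begin{algorithm}\label{alg}
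Fix $J,N,m,S\in\mathbb N$ and put $M=Nm$.
\begin{itemize}
\item[1)] \textbf{(Initialization)} The root has level $0$ and cell $\R^d$. It holds $M$ independent paths of \eqref{euler}.
\item[2)] \textbf{(Splitting)} A node of level $k-1<d$ sorts its $M$ paths by $Y^J_k$, breaking ties by index. Let $z_l$ be the $(lm)$-th smallest value for $0<l<N$, and let $z_0=-\infty$, $z_N=\infty$. The $l$-th child is the part of the cell where $z_{l-1}<x_k\le z_l$. It inherits the $l$-th group of $m$ paths.
\item[3)] \textbf{(Resampling)} If $k<d$, the child makes $N$ copies of each inherited path. It refreshes each copy independently by $S$ Metropolis steps, which keep coordinates $1,\dots,k$ and redraw the others; see Subsection \ref{s:refresh}.
\item[4)] \textbf{(Estimator)} On a cell $c$ of level $d$ with $0<\operatorname{vol}(c)<\infty$, put $\ph=N^{-d}/\operatorname{vol}(c)$. Elsewhere put $\ph=0$.
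\end{itemize}
\end{algorithm}

To compute $\ph(x)$ we generate only the nodes containing $x$. Generated nodes are stored, so that all evaluations refer to the same function. We count cost in \emph{Euler steps}: one evaluation of $(b,\sigma)$ together with $\mathcal O(d)$ arithmetic operations and random draws. Sorting adds at most a logarithmic factor. The size of the data is
\[
D:=d+|b(0)|+(\E|X_0|^2)^{1/2}.
\]
We write $x_{\le k}$ and $x_{>k}$ for the two parts of a vector on either side of the \emph{cut} $k$. The standing assumptions (A1), (A2) of Subsection \ref{s:ass} require $L$-Lipschitz coefficients, $L^{-1}\le\sigma_i\le L$, and a product density $p_0$.

\begin{theorem}\label{main}
Assume (A1), (A2), and let $0<\eps\le\frac12$. In each of the following cases, the parameters of Algorithm \ref{alg} can be chosen such that
\[
\E\|p(T,\cdot)-\ph\|_{\Lone}\le\eps
\]
and an evaluation of $\ph$ at any point has at most the stated cost.
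\begin{itemize}
\item[(a)] Each $\sigma_i$ depends on $x_i$ only, and for all $k$ and $x$,
\[
|b_{\le k}(x)-b_{\le k}(x_{\le k},0)|^2+|b_{>k}(x)-b_{>k}(0,x_{>k})|^2\le B .
\]
The cost is $e^{C(1+B)T}(D/\eps)^{22}$, with $C=C(L)$.
\item[(b)] All $\sigma_i=1$, $X_0$ is Gaussian with variances at most $L$, $b\in\mathcal C^1$, and for all $k$ and $x$,
\[
\sum_{i\le k<j}\big(|\partial_jb_i(x)|^2+|\partial_ib_j(x)|^2\big)\le B .
\]
The cost is $e^{CB}(D/\eps)^C$, with $C=C(L,T)$.
\item[(c)] For some $\varrho\in\mathbb N$, $b_i$ and $\sigma_i$ depend only on the $x_j$ with $|j-i|\le\varrho$. Moreover $\sigma_i\in\mathcal C^2$ has second derivatives bounded by $L$, $|b_i(0)|\le L$, and $\E\exp(X_{0,i}^2/L^2)\le2$. The cost is $(d/\eps)^C$, with $C=C(L,T,\varrho)$.
\end{itemize}
\end{theorem}

\begin{example}
\textbf{a)} Consider bounded interactions along the edges of a graph of bounded degree. In (a), $B$ is at most a constant times the largest number of edges crossing a cut. For chains the cost is polynomial up to times $T=\mathcal O(\log d)$. For a cube in $\mathbb Z^\nu$ the exponential factor is $\exp(CTd^{1-1/\nu})$. Its exponent is the area of a cross-section, which explains the title.

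\textbf{b)} Case (b) holds with $L,B=\mathcal O(1)$ whenever $|\partial_jb_i|\le C(1+|i-j|)^{-\beta}+C/d$ with $\beta>1$. This includes Hookean and nonlinear Lipschitz springs in a Lipschitz flow, long-range forces, mean-field forces, and sums of these.
\end{example}

Theorem \ref{lower} gives a converse for planar lattices and $T$ of order $\log d$. There the exponent in (a) is optimal up to a factor $\log d$, provided that recognizing noisy codewords takes exponential time.

To prove Theorem \ref{main} we split the error as in \cite{JMP}:
\begin{equation}\label{split}
\|p(T,\cdot)-\ph\|_{\Lone}\le\|p(T,\cdot)-p^J\|_{\Lone}+\|p^J-\ph\|_{\Lone}=:\mathbf I+\mathbf{II}.
\end{equation}
The difficulty in $\mathbf{II}$ is that each of the $d$ conditionings could amplify earlier errors. Because all cells have equal counts, a path picked uniformly from any level has exactly the Euler law. Averaged over the cells, the errors then add up without amplification. Moreover, the paths in a cell need only predict the \emph{remaining} coordinates. The number of paths this takes depends on the information crossing the cut.

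Several ingredients are known. Splitting at empirical quantiles followed by Metropolis moves is used in rare-event simulation \cite{AB,CDFG}. Our one-step estimate is a soft-covering argument \cite{Cuff}; see also \cite{CD}. Errors are added along a sweep in a similar way in the simulation of shallow quantum circuits \cite{Napp}, and the logarithmic horizon for chains has a quantum analogue \cite{Osb}. Further sources are named where they are used.

The result has limits. The diffusion matrix is diagonal, a good ordering of the coordinates must be known, and the exponents are too large to guide practice.

Section \ref{s:2} bounds $\mathbf I$. Section \ref{s:3} bounds $\mathbf{II}$ under a general cut condition, which Section \ref{s:4} verifies in the three cases. Section \ref{s:5} contains the lower bound.

\section{Assumptions and the density of the Euler scheme}\label{s:2}

\subsection{Assumptions on the data}\label{s:ass}

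We write $|\cdot|$ for the Euclidean norm and $\|\lambda\|$ for the total mass of $|\lambda|$, where $\lambda$ is a signed measure. The centered Gaussian density with covariance $s\,\mathrm{Id}$ is $\gamma_s$. Let $L\ge1$.
\begin{itemize}
\item[\textbf{(A1)}] The maps $b$ and $(\sigma_1,\dots,\sigma_d)$ from $\R^d$ to $\R^d$ are $L$-Lipschitz, and $L^{-1}\le\sigma_i\le L$.
\item[\textbf{(A2)}] $p_0(x)=\prod_ip_{0,i}(x_i)$ has a finite second moment, and each factor can be sampled.
\end{itemize}
In Sections \ref{s:2} and \ref{s:3}, $C$ depends on $L$ only and may change from line to line.

\subsection{Convergence of $p^J$ with explicit dependence on $d$}

\begin{lemma}\label{l:euler}
For $\tau\le1$,
\[
\E|Y^J|^2\le e^{CT}D^2,\qquad\sum_k\|\partial_kp^J\|_{\Lone}\le\frac{Ld}{\sqrt\tau},\qquad\|p(T,\cdot)-p^J\|_{\Lone}\le e^{CT}D\,\tau^{1/6}.
\]
\end{lemma}

\begin{proof}
In the Frobenius norm, $\sigma$ is $L$-Lipschitz and bounded by $L\sqrt d$. The usual Gronwall estimates therefore give, with $A=e^{CT}D$ and $|t-s|\le1$,
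\[
\E|X_t|^2\le A^2,\qquad\E|X_t-X_s|^2\le A^2|t-s|,\qquad\E|X_T-Y^J|^2\le A^2\tau .
\]
The first two bounds hold for \eqref{euler} as well. The second claim holds because $p^J$ is a mixture of product Gaussians with variances at least $\tau/L^2$.

For the third claim we freeze the coefficients, as in \cite{DF}. Let $\lambda$ be the law of $X_T$ or of $Y^J$. Let $\lambda'$ be the law obtained by freezing $b$ and $\sigma$ on $[T-\delta,T]$, where $\delta\le1$. Freezing moves the endpoint by at most $CA\delta$ in mean, and $\lambda'$ is a convolution with $\gamma_{\delta/L^2}$. Pinsker's inequality gives $\|\gamma_s(\cdot-x)-\gamma_s\|\le|x|/\sqrt s$ and $\|\gamma_u-\gamma_{u+s}\|\le\sqrt d\,s/u$. Hence
\[
\|\lambda*(\gamma_s-\gamma_{2s})\|\le CA\big(\delta/\sqrt s+s/\delta\big).
\]
Let $s\le1$ and choose $\delta\in[\frac12s^{3/4},s^{3/4}]$, a multiple of $\tau$ in the Euler case. If $s^{3/4}<\tau$ in that case, take $\delta=\tau$; then $\lambda'=\lambda$ and the first term is absent. The bound becomes $CAs^{1/4}$. Summing over $s/2,s/4,\dots$ shows that $\lambda$ has a density and that $\|\lambda-\lambda*\gamma_s\|\le CAs^{1/4}$. Thus $\mathbf I\le CAs^{1/4}+A\sqrt{\tau/s}$. Take $s=\tau^{2/3}$.
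\end{proof}

\section{Data-dependent density estimators with resampling}\label{s:3}

\subsection{On the refresh step}\label{s:refresh}

We describe an Euler path $Y$ bijectively by $U=(U_1,\dots,U_d)$, where $U_i\in\R^{J+1}$ has last entry $y_i=Y_i^J$. Let $\mu$ be the law of $U$. We require its density to have the form $f=f_1\cdots f_d$, with the following property.
\begin{itemize}
\item[\textbf{(F)}] For every $I\subset\{1,\dots,d\}$ and every value of $(U_i)_{i\notin I}$, the product $\prod_{i\in I}f_i$ is a probability density in $(U_i)_{i\in I}$. Sampling from it, and computing the ratio in \eqref{acc}, takes $\mathcal O(J)$ Euler steps.
\end{itemize}
In cases (a) and (b) we use \emph{path coordinates}, $U_i=(Y_i^0,\dots,Y_i^J)$, with
\[
f_i=p_{0,i}(Y_i^0)\prod_{j<J}\gamma_{\tau\sigma_i(Y^j)^2}\big(Y_i^{j+1}-Y_i^j-\tau b_i(Y^j)\big).
\]
Here (F) holds, since $\prod_{i\in I}f_i$ is the density obtained by running \eqref{euler} on $I$ with the other paths prescribed. This is causal conditioning in the sense of \cite{Mas}. Case (c) uses other coordinates.

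Fix a cut $k$, write $U=(u,v)$ with $u=U_{\le k}$, and put $f^-=\prod_{i\le k}f_i$ and $f^+=\prod_{i>k}f_i$. One Metropolis step at level $k$ proposes $v'\sim f^+(u,\cdot)$ and accepts it with probability
\begin{equation}\label{acc}
\min\big\{1,\ f^-(u,v')/f^-(u,v)\big\}.
\end{equation}
This step preserves the conditional density $f(\cdot\mid u)$, and hence $\mu$. It leaves $y_1,\dots,y_k$ unchanged.

For $K\ge1$ and $0<\eta<1$, the \emph{cut condition} is:
\begin{itemize}
\item[\textbf{(C)}] For each $0<k<d$ there are probability densities $q_k^-,q_k^+$ such that $f(u,v)\le Kq_k^-(u)q_k^+(v)$ with $\mu$-probability at least $1-\eta$.
\end{itemize}
Thus $\log K$ is a high-probability version of the mutual information across the cut.

\begin{lemma}\label{l:refresh}
Assume (F), (C) and $S\ge2K/\eta^3$. Let $(u,v)\sim\mu$.
\begin{itemize}
\item[(i)] $\E\int\big(f(v'\mid u)-K\eta^{-1}q_k^+(v')\big)_+\,\mathrm dv'\le2\eta$.
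\item[(ii)] Given $(u,v)$, the result of $S$ Metropolis steps can be coupled with a draw from $f(\cdot\mid u)$, such that the overall probability that they differ is at most $7\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar f$ be the density of $u$. Since $\E[q_k^-(u)/\bar f(u)]\le1$, Markov's inequality and (C) give $f(v\mid u)\le K\eta^{-1}q_k^+(v)$ with probability at least $1-2\eta$. This implies (i).

By (F), $\E[q_k^+(v)/f^+(u,v)]\le\iint q_k^+(v)f^-(u,v)\,\mathrm du\,\mathrm dv=1$. So, with probability at least $1-3\eta$,
\[
w(v):=f(v\mid u)/f^+(u,v)\le K':=K/\eta^2 .
\]
Fix $u$, let $G=\{w\le K'\}$, and let $\delta_u$ be the mass of $G^c$ under $f(\cdot\mid u)$. Then $\E\delta_u\le3\eta$. For $v,v'\in G$, the transition density from $v$ to $v'$ is at least
\[
f^+(u,v')\min\{1,w(v')/w(v)\}\ge f(v'\mid u)/K' .
\]
Start a second chain from an independent draw from $f(\cdot\mid u)$. Use a Markovian coupling in which the chains meet with probability at least $(1-\delta_u)/K'$ whenever both are in $G$, and stay together afterwards. Given $u$, both chains are stationary. The probability $a_t$ that they differ at time $t$ therefore satisfies
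\[
a_{t+1}\le a_t-(a_t-2\delta_u)_+(1-\delta_u)/K' .
\]
Hence $a_S\le2\delta_u+e^{-S/(2K')}\le2\delta_u+\eta$; for $\delta_u>\frac12$ this is trivial. Given $(u,v)$, the second chain has law $f(\cdot\mid u)$ at time $S$. This proves (ii).
\end{proof}

\subsection{Error and cost of the density estimator $\ph$}

Fix $J=\lceil e^{C_0T}(D/\eps)^6\rceil$, where $C_0=C_0(L)$ is so large that $\tau\le(\eps/D)^6$ and Lemma \ref{l:euler} gives $\mathbf I\le\eps/4$. Fix also $\eta=\eps/(50d)$.

\begin{theorem}\label{general}
Assume (A1), (A2), and that (F) and (C) hold for these $J$ and $\eta$. Then $N,m,S$ can be chosen such that $\E\|p(T,\cdot)-\ph\|_{\Lone}\le\eps$ and an evaluation of $\ph$ costs at most $e^{CT}K^2(D/\eps)^{20}$ Euler steps.
\end{theorem}

\begin{proof}
Take $m=\lceil2K/\eta^4\rceil$ and $S=\lceil2K/\eta^3\rceil$. We choose $N$ in Step 4. For the analysis, we generate the whole tree.

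\textbf{Step 1:} (A uniformly chosen path has law $\mu$.) The nodes of level $k\ge1$ inherit $mN^k$ paths in total. At level $1$ these are independent draws from $\mu$. The paths of level $k+1$ consist of exactly $N$ refreshed copies of each path of level $k$. Refreshing preserves $\mu$. By induction, a path chosen uniformly from any level has law $\mu$.

\textbf{Step 2:} (Errors add up.) For a node $c$ of level $k$, define two measures in the variable $U_{>k}$:
\[
\pi_c=\mu\big(Y^J\in c,\ U_{>k}\in\cdot\,\big),\qquad\rho_c=\frac1m\sum_{U\text{ inherited by }c}f(\,\cdot\mid U_{\le k}).
\]
In $\pi_c$ the cell is regarded as a fixed set. At the root, both measures are $\mu$. Put $E_k=\sum_c\|N^{-k}\rho_c-\pi_c\|$, summed over level $k$. Then
\[
E_0=0,\qquad E_d=\sum_c\Big|N^{-d}-\int_cp^J\Big| .
\]
For a child $c'$ of $c$, let $\Pi_{c'}$ restrict a measure to the event that $y_{k+1}$ lies in the interval of $c'$, and then integrate out $U_{k+1}$. We have $\pi_{c'}=\Pi_{c'}\pi_c$. Also $\sum_{c'}\|\Pi_{c'}\lambda\|\le\|\lambda\|$ for every signed measure $\lambda$, wherever the split points lie. Therefore
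\begin{equation}\label{tele}
E_{k+1}\le E_k+N^{-k}\sum_ce_c,\qquad e_c:=\sum_{c'}\big\|N^{-1}\rho_{c'}-\Pi_{c'}\rho_c\big\| .
\end{equation}

\textbf{Step 3:} (The error of one level.) Condition on the tree up to the paths inherited at level $k$, and fix $c$. Under $\rho_c$ the variable $y_{k+1}$ has a density. Divide $\R$ into $N'=\lceil N/\eta\rceil$ intervals $A_a$ of equal probability, called bins. Let $U^1,\dots,U^M$ be the refreshed paths in $c$. Define
\[
\alpha_a=\frac1M\sum_{l=1}^M\mathbf 1\{y^l_{k+1}\in A_a\}\,f(\,\cdot\mid U^l_{\le k+1}),\qquad\beta_a=\rho_c\big(y_{k+1}\in A_a,\ U_{>k+1}\in\cdot\,\big).
\]
A bin without a split point belongs to one child, together with all of its paths. It contributes at most $\|\alpha_a-\beta_a\|$ to $e_c$. Each of the fewer than $N$ other bins contributes at most $\|\alpha_a\|+\|\beta_a\|\le\|\alpha_a-\beta_a\|+2/N'$. Thus
\[
e_c\le2\eta+\sum_a\|\alpha_a-\beta_a\| .
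\]
Independently for each $l$, couple $U^l$ with an exact conditional draw $\bar U^l$ as in Lemma \ref{l:refresh}(ii). At the root let $\bar U^l=U^l$. Define $\bar\alpha_a$ from the $\bar U^l$. By Step 1, the expectation of $\sum_a\|\alpha_a-\bar\alpha_a\|$, averaged over $c$, is at most $14\eta$.

The summands of $\bar\alpha_a$ are conditionally independent, and $\bar\alpha_a$ has conditional mean $\beta_a$ by the tower property. Write $q=q^+_{k+1}$ and
\[
f(\,\cdot\mid\bar U^l_{\le k+1})=g_l\,q+r_l,\qquad g_l\,q=\min\big\{f(\,\cdot\mid\bar U^l_{\le k+1}),\,K\eta^{-1}q\big\}.
\]
If $k+1=d$, these are measures on a single point, and $g_l=1$, $r_l=0$. A uniformly chosen $\bar U^l$ from the whole level has law $\mu$. By Lemma \ref{l:refresh}(i), the $r_l$ and their means therefore contribute at most $4\eta$ to the averaged expectation of $\sum_a\|\bar\alpha_a-\beta_a\|$. Since $\int g_l^2q\le K/\eta$, the Cauchy--Schwarz inequality bounds the contribution of the $g_l$ by
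\[
\Big(N'\sum_a\int\operatorname{Var}\Big[\frac1M\sum_l\mathbf 1\{\bar y^l_{k+1}\in A_a\}\,g_l\Big]\,q\Big)^{1/2}\le\Big(\frac{N'K}{\eta M}\Big)^{1/2}\le\eta .
\]
Inserting these bounds into \eqref{tele} gives
\begin{equation}\label{Ed}
\E E_d\le21\,d\eta<\eps/2 .
\end{equation}

\textbf{Step 4:} (From cell masses to the density.) Let $h,R>0$ and $V=Ld/\sqrt\tau$. Call a leaf \emph{long} if one of its sides exceeds $h$. On any other leaf $c$, the $\Lone$-Poincar\'e inequality for boxes gives
\[
\int_c|p^J-\ph|\le\Big|N^{-d}-\int_cp^J\Big|+h\sum_k\int_c|\partial_kp^J| .
\]
On a long leaf the same bound holds with the last term replaced by $2N^{-d}$.

Pick a leaf and one of its paths uniformly. The endpoint of this path lies in the closure of each side, coordinate by coordinate, and has law $p^J$ by Step 1. Among $N$ sibling intervals, at most $2R/h+2$ are longer than $h$ and have a closure meeting $[-R,R]$. So the expected fraction of long leaves is at most $d(2R/h+2)/N+\E|Y^J|^2/R^2$. With Lemma \ref{l:euler},
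\[
\E\,\mathbf{II}\le\E E_d+hV+\frac{2e^{CT}D^2}{R^2}+\frac{2d(2R/h+2)}N .
\]
Each of the last three terms can be made at most $\eps/20$, with $h^{-1}\le e^{CT}(D/\eps)^4$, $R\le e^{CT}D/\eps$ and $N\le e^{CT}(D/\eps)^6$. The error bound follows from \eqref{split} and \eqref{Ed}. One branch costs $\mathcal O(dNmSJ)\le e^{CT}K^2(D/\eps)^{20}$ Euler steps.
\end{proof}

\section{Verification of the cut condition}\label{s:4}

We prove Theorem \ref{main} by bounding $K$ in Theorem \ref{general}. Fix a cut $k$.

\subsection{Coupling through the drift}

Use path coordinates, and let each $\sigma_i$ depend on $x_i$ only. Let $\tilde b^j$ be drifts whose two halves depend only on $x_{\le k}$ and $x_{>k}$, respectively. The corresponding Euler scheme has a density $\tilde f$ which is a product across the cut. With $\Delta^j=\sigma^{-1}(b-\tilde b^j)$,
\begin{equation}\label{girs}
\log\frac f{\tilde f}=\mathcal M+\frac{H^2}2,\qquad\mathcal M=\sqrt\tau\sum_{j<J}\langle\Delta^j(Y^j),\xi^{j+1}\rangle,\qquad H^2=\tau\sum_{j<J}|\Delta^j(Y^j)|^2 .
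\end{equation}
Moreover $\E\exp(\mathcal M-H^2/2)=1$.

\begin{proof}[Proof of Theorem \ref{main}(a)]
Take $\tilde b^j(x)=(b_{\le k}(x_{\le k},0),b_{>k}(0,x_{>k}))$. Then $H^2\le L^2BT$. By \eqref{girs} and Markov's inequality, (C) holds with $K=e^{L^2BT}/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Here $C=C(L,T)$. Define $\tilde b^j$ and its Euler scheme $\tilde Y$ recursively, with the same initial value and noise as $Y$, by
\[
\tilde b^j(x)=\big(\E\,b_{\le k}(x_{\le k},\tilde Y^j_{>k}),\ \E\,b_{>k}(\tilde Y^j_{\le k},x_{>k})\big).
\]
These drifts are $L$-Lipschitz, and the two halves of $\tilde Y$ are independent. By Gronwall's lemma, $Y^j$ and $\tilde Y^j$ are $C$-Lipschitz functions of the standard Gaussian vector $G$ that generates $X_0$ and the noise.

Apply the Gaussian Poincar\'e inequality to one half of $\tilde Y^j$ with the other half fixed. The hypothesis on the off-diagonal derivatives gives $\E|\Delta^j(\tilde Y^j)|^2\le CB$. Since
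\[
|Y^{j+1}-\tilde Y^{j+1}|\le(1+\tau L)|Y^j-\tilde Y^j|+\tau|\Delta^j(\tilde Y^j)| ,
\]
we get $\E|Y^j-\tilde Y^j|^2\le CB$. As $\Delta^j$ is $2L$-Lipschitz, $\E H^2\le CB$, and $H$ is a $C$-Lipschitz function of $G$. Gaussian concentration gives $H^2\le C(B+\log(2/\eta))$ with probability at least $1-\eta/2$. With at least the same probability, $\mathcal M-H^2/2\le\log(2/\eta)$. By \eqref{girs}, (C) holds with $K=e^{CB}\eta^{-C}$.
\end{proof}

\subsection{Coupling through the diffusion}

If $\sigma_i$ depends on other coordinates, the quadratic variation of one path reveals information about its neighbors. In path coordinates, $K$ can then grow exponentially in $J$. We describe a path by its endpoint and its innovations instead, using the bridge of \cite{DG} on a short final layer; see also \cite{DH}. Put
\[
\ell=\log(dJ/\eta).
\]
We shall see that only $\mathcal O(\ell/\log\ell)$ sites feel the cut, and that each contributes a factor $\mathcal O(\ell^3)$ to $K$.

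\begin{proof}[Proof of Theorem \ref{main}(c)]
All constants depend on $L,T,\varrho$ only. We have $D\le Cd$, $4\le\ell\le C\log(d/\eps)$ and $\tau\le C\ell^{-3}$. Let $s_j=T-t_j$, $j_0=J-\lceil\ell^{-3}/\tau\rceil$ and $\delta=s_{j_0}$. Then $\ell^{-3}\le\delta\le C\ell^{-3}$.

\textbf{Step 1:} (Coordinates.) Define $U_i=(Y_i^0,\zeta_i^1,\dots,\zeta_i^{J-1},y_i)$ by $Y_i^J=y_i$ and
\begin{equation}\label{pin}
Y_i^{j+1}=Y_i^j+\begin{cases}\tau b_i(Y^j)+\sqrt\tau\,\sigma_i(Y^j)\zeta_i^{j+1},&j<j_0,\\[2pt]
\dfrac\tau{s_j}(y_i-Y_i^j)+\sqrt{\tau s_{j+1}/s_j}\;\sigma_i(Y^j)\zeta_i^{j+1},&j_0\le j\le J-2 .\end{cases}
\end{equation}
For fixed $y$ this change of variables is triangular in time. Hence $f_i=p_{0,i}(Y_i^0)\prod_j\gamma_1(\zeta_i^j)\,w_i(Y)$, where $w_i$ is the ratio of the Euler transition densities at site $i$ to those of \eqref{pin}.

Write $a_j=\sigma_i(Y^j)^2$. The second line of \eqref{pin} has the transition density
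\[
\gamma_{\tau a_j}(Y_i^{j+1}-Y_i^j)\,\gamma_{s_{j+1}a_j}(y_i-Y_i^{j+1})\big/\gamma_{s_ja_j}(y_i-Y_i^j).
\]
Multiplying over $j$ gives
\begin{equation}\label{w}
w_i=\gamma_{\delta a_{j_0}}(y_i-Y_i^{j_0})\,\sqrt{a_{j_0}/a_{J-1}}\;e^{\Gamma_i-\Sigma_i/2},
\end{equation}
where
\[
\Gamma_i=\sum_{j=j_0}^{J-1}\frac{b_i(Y^j)(Y_i^{j+1}-Y_i^j)-\frac\tau2b_i(Y^j)^2}{a_j},\qquad
\Sigma_i=\sum_{j=j_0+1}^{J-1}\frac{(y_i-Y_i^j)^2}{s_j}\Big(\frac1{a_j}-\frac1{a_{j-1}}\Big).
\]
To check (F), run \eqref{euler} on $I$ and, simultaneously, \eqref{pin} with the prescribed $U_i$ outside $I$. The same triangular change of variables shows that $(U_i)_{i\in I}$ has density $\prod_{i\in I}f_i$.

\textbf{Step 2:} (The factor of one site.) A martingale with conditionally Gaussian increments and total conditional variance at most $v$ is bounded by $C\sqrt{v\ell}$ at its final time, except with probability $e^{-10\ell}$. We use this $\mathcal O(dJ^2)$ times. When a variance bound relies on an earlier estimate, we stop the martingale as soon as that estimate fails. The resulting event $\mathcal E$ has probability at least $1-\eta/2$.

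First, the sub-Gaussian initial data and Gronwall's lemma in the maximum norm give, on $\mathcal E$,
\[
|\xi_i^j|+|Y_i^j|+|b_i(Y^j)|\le C\sqrt\ell,\qquad|Y_i^j-Y_i^{j'}|\le C\sqrt{\ell|t_j-t_{j'}|} .
\]
Next, $\Gamma_i$ is a martingale of variance at most $C\ell\delta$ plus a term $\mathcal O(\ell\delta)$. So $|\Gamma_i|\le C$.

By Taylor's formula, $a_j^{-1}-a_{j-1}^{-1}=\sqrt\tau\langle g_j,\xi^j\rangle+\mathcal O(\tau\ell)$, where $g_j$ is a function of $Y^{j-1}$ with $|g_j|\le C$. Also $(y_i-Y_i^j)^2=(y_i-Y_i^{j-1})^2+\mathcal O(\ell\sqrt{\tau s_j})$. Hence
\[
\Sigma_i=\sum_j\frac{(y_i-Y_i^{j-1})^2}{s_j}\sqrt\tau\langle g_j,\xi^j\rangle+\mathcal O\big(\ell^2\delta+\ell^{3/2}\sqrt\delta\big).
\]
This sum is not a martingale, because it contains $y_i$. Divide it into blocks $s/2<s_j\le s$, with $s=\delta,\delta/2,\dots$. In a nonempty block with first index $j_*+1$, write $y_i-Y_i^{j-1}=P-F_j$, where $P=y_i-Y_i^{j_*}$ and $F_j=Y_i^{j-1}-Y_i^{j_*}$. Both are $\mathcal O(\sqrt{\ell s})$. For $\nu=0,1,2$, the sum $\sum_jF_j^\nu\sqrt\tau\langle g_j,\xi^j\rangle/s_j$ over the block is a martingale of variance at most $C(\ell s)^\nu/s$. It enters $\Sigma_i$ with a coefficient of size at most $2|P|^{2-\nu}$. The block thus contributes $\mathcal O(\ell^{3/2}\sqrt s)$, and summation gives $|\Sigma_i|\le C$.

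Let $\kappa(y)=1/(\pi(1+y^2))$. By \eqref{w}, on $\mathcal E$ and for all $i$,
\begin{equation}\label{site}
w_i(Y)/\kappa(y_i)\le C\ell/\sqrt\delta\le C\ell^3 .
\end{equation}

\textbf{Step 3:} (The range of the cut.) Let $\mathcal W_n$ be the set of sites $i$ with $k-n\varrho<i\le k+n\varrho$. Define \emph{cut coefficients} by setting to zero, in $b_i$ and $\sigma_i$, the variables on the other side of the cut from $i$. They differ from the original ones only on $\mathcal W_1$.

Let $Z^{(n)}$ be the path that equals $Y$ outside $\mathcal W_n$, and on $\mathcal W_n$ solves \eqref{pin} with the cut coefficients and the same $U_i$. Thus $\tilde Y:=Z^{(d)}$ is the path of the cut system with coordinates $U$.

Let $Q_n$ be the law of $U$ obtained from $f$ by replacing $w_i$ with $\kappa(y_i)$ for $i\in\mathcal W_n$. Under $Q_n$ these $y_i$ are drawn first. Then \eqref{pin} runs on $\mathcal W_n$ with independent standard normal $\zeta_i^j$, while \eqref{euler} runs elsewhere. In particular $Y$, $Z^{(n-1)}$ and $Z^{(n)}$ are adapted under $Q_n$. By \eqref{site},
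\begin{equation}\label{change}
\mathrm d\mu/\mathrm dQ_n\le(C\ell^3)^{2n\varrho}\quad\text{on }\mathcal E .
\end{equation}

Let $n\ge2$ and $q=24\varrho+4$, and let $\|\cdot\|_q$ be the norm of $L^q(Q_n)$. At a site of $\mathcal W_n$, the difference of two of these three paths starts at zero and obeys a recursion
\[
\Delta^{j+1}=\theta_j\Delta^j+\tau\beta_j+\sqrt\tau\,\alpha_j\zeta_i^{j+1}.
\]
Here $\theta_j\in[0,1]$ is deterministic, and $y_i$ has cancelled. The terms $\alpha_j$ and $\beta_j$ are bounded by the differences of the diffusion and drift coefficients, and $\beta_j=0$ for $j\ge j_0$. The inequalities of Burkholder and Minkowski give
\begin{equation}\label{bdg}
\|\Delta^j\|_q^2\le C\tau\sum_{j'<j}\big(\|\alpha_{j'}\|_q^2+\|\beta_{j'}\|_q^2\big).
\end{equation}
Let $e_l(j)$ be the maximum of $\|Z_i^{(n-1),j}-Y_i^j\|_q^2$ over $i\notin\mathcal W_l$. The $\sigma_i$ are bounded, and $\|Y_i^j\|_q\le C$ for $j\le j_0$. So \eqref{bdg} and Gronwall's lemma give $e_0\le C$. For $l\ge1$, a site outside $\mathcal W_l$ has its original coefficients, and all its neighbors lie outside $\mathcal W_{l-1}$. Hence $e_l(j)\le C\tau\sum_{j'<j}e_{l-1}(j')$, which gives $e_l\le C^{l+1}/l!$.

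Now apply \eqref{bdg} to $Z^{(n)}-Z^{(n-1)}$. Apart from Lipschitz terms in this difference itself, there is a source only on $\mathcal W_n\setminus\mathcal W_{n-1}$. Its squared norm is at most $Ce_{n-2}$. By Gronwall's lemma,
\[
\max_{i,j}\|Z_i^{(n),j}-Z_i^{(n-1),j}\|_q^2\le C^n/n! .
\]
Let $\omega=e^{-C_1\ell}$ and $r=\lceil C_2\ell/\log\ell\rceil$, with $C_2\ge1$. For $n>r$ we have $n\ge C_2\sqrt\ell$, so $\ell^3\le n^6$. By \eqref{change}, Markov's inequality and $n!\ge(n/e)^n$,
\[
\mu\Big(\mathcal E\cap\big\{\max_{i,j}|Z_i^{(n),j}-Z_i^{(n-1),j}|>\omega\big\}\Big)\le dJ\,\omega^{-q}\,C^n\,n^{12\varrho n-qn/2}\le dJ\,\omega^{-q}\,n^{-n},
\]
provided $C_2\ge C$. Moreover $n^{-n}\le e^{-C_2\ell/2}$. Given $C_1$, choose $C_2$ so that the sum over $r<n\le d$ is at most $\eta/2$. Since $Z^{(r)}=Y$ outside $\mathcal W_r$, with probability at least $1-\eta$ the event $\mathcal E$ occurs and
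\begin{equation}\label{far}
|\tilde Y_i^j-Y_i^j|\le d\omega\qquad\text{for all }j\text{ and all }i\notin\mathcal W_r .
\end{equation}

\textbf{Step 4:} (Conclusion.) Define
\[
\tilde f(U)=\prod_i\Big(p_{0,i}(Y_i^0)\prod_j\gamma_1(\zeta_i^j)\Big)\prod_{i\in\mathcal W_{r+1}}\kappa(y_i)\prod_{i\notin\mathcal W_{r+1}}w_i(\tilde Y).
\]
This is the density of $Q_{r+1}$ for the cut system. It is therefore a product of probability densities in $U_{\le k}$ and $U_{>k}$.

By \eqref{w}, $\log w_i$ depends only on the sites within distance $\varrho$ of $i$. On paths bounded by $C\sqrt\ell$ it is $C\ell J^2$-Lipschitz in the maximum norm. For $C_1$ large, \eqref{far} thus gives $|\log w_i(Y)-\log w_i(\tilde Y)|\le1/d$ for all $i\notin\mathcal W_{r+1}$. Together with \eqref{site}, with probability at least $1-\eta$,
\[
f/\tilde f\le e\,(C\ell^3)^{2(r+1)\varrho}\le e^{C\ell}\le(d/\eps)^C .
\]
This is (C), and Theorem \ref{general} applies.
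\end{proof}

\section{A conditional lower bound on planar lattices}\label{s:5}

Let $n$ be even and let $H\in\mathbb F_2^{n/2\times n}$ have full rank. A \emph{noisy codeword} is $x+e$, where $x\in\ker H$ and the $e_j$ are independent Bernoulli$(1/20)$ bits. The task is to distinguish it from a uniform word. For random $H$, the known algorithms need time $2^{\Omega(n)}$ (see e.g.~\cite{BJMM}), and this is commonly conjectured to be necessary. Our reduction uses a planar encoding of $He$, an idea of Applebaum, Ishai and Kushilevitz \cite{AIK}.

\begin{theorem}\label{lower}
From $H$ one can construct, in polynomial time, a smooth drift and two initial densities with the following properties.
\begin{itemize}
\item[(i)] The $d\le3n^2$ coordinates lie on a planar grid, at most four per site, with bounded nearest-neighbor interactions and $\sigma_i=1$. Theorem \ref{main}(a) applies with $L=\mathcal O(1)$, $B=\mathcal O(n)$, $D=n^{\mathcal O(1)}$ and $T=45\log n$.
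\item[(ii)] Suppose that, for each of the two solutions at time $T$, an algorithm evaluates a random function with expected $\Lone$-error at most $1/10$ in time $t(n)$ per point. Then, for large $n$, noisy codewords can be distinguished from uniform words with advantage $3/4$ in time $2t(n)+n^{\mathcal O(1)}$, in the same model of computation.
\end{itemize}
\end{theorem}

Under the conjecture, the cost for this family therefore lies between $\exp(c\sqrt d)$ and $\exp(C\sqrt d\log d)$.

\begin{proof}
\textbf{Step 1:} (Encoding.) Take input bits $c_{ij}$ for $0\le i\le n/2$, $1\le j\le n$, and $r_{ij}$ for $1\le i\le n/2$, $1\le j<n$. Put $r_{i0}=r_{in}=0$. Denote the list of input bits by $\omega$. At each site $(i,j)$ with $i\ge1$, place two checks over $\mathbb F_2$:
\[
z_{ij}=c_{ij}+c_{i-1,j},\qquad z'_{ij}=r_{ij}+r_{i,j-1}+H_{ij}c_{ij}.
\]
The checks determine the syndrome of the top row $c_0$, since
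\[
(Hc_0)_i=\sum_jz'_{ij}+\sum_jH_{ij}\sum_{l\le i}z_{lj}.
\]
For $x\in\ker H$, the input $\omega^x$ with $c_{ij}=x_j$ and $r_{ij}=\sum_{l\le j}H_{il}x_l$ has top row $x$, and all its checks vanish.

\textbf{Step 2:} (The equation.) Let $R=n^{15}$, so that $T=3\log R$. Let $\chi$ be smooth, odd and nondecreasing, with $\chi=0$ on $[0,R]$, $\chi=1$ on $[R+1,\infty)$, and derivative bounds independent of $R$. Introduce a coordinate $v_a$ for each input bit $a$ and a coordinate $y_z$ for each check $z$. Let
\[
\mathrm dv_a=-v_a\,\mathrm dt+\mathrm dW_a,\qquad\mathrm dy_z=\prod_{a\text{ occurs in }z}\chi(v_a)\,\mathrm dt+\mathrm dW_z .
\]
Given $\omega$, start independently from $v_a(0)\sim\mathcal N((-1)^{\omega_a}R^2,\frac12)$ and $y_z(0)\sim\mathcal N(0,1)$.

For the first initial density, the top row of $\omega$ is Bernoulli$(1/20)$ and the other bits are uniform, all independent. For the second, all bits are independent and uniform. Call the solutions at time $T$ respectively $p$ and $p'$. Each check involves at most three bits, and each bit occurs in at most three checks. Ordering the sites row by row gives (i).

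\textbf{Step 3:} (What the final state contains.) All $o(1)$ terms are uniform in $H$ and $\omega$. We have $v_a(t)=(-1)^{\omega_a}R^2e^{-t}+O_a(t)$ with stationary Ornstein--Uhlenbeck processes $O_a$. With probability $1-o(1)$, all $|O_a|\le R/2$ on $[0,T]$. The drift of $y_z$ then equals $(-1)^{z(\omega)}$ until time $\log(R/2)$, never has the opposite sign, and vanishes after $t_*=\log(2R)$. The remaining part of $y_z(T)$ is $\mathcal N(0,1+T)$. It exceeds $\log(R/2)$ in modulus with probability $R^{-1/6+o(1)}=o(1/d)$. So the signs of the $y_z(T)$ give all checks, and hence $Hc_0$, with probability $1-o(1)$.

Under $p$, the top row has weight at most $n/15$ with probability $1-o(1)$. This leaves at most $2^{0.36n}$ syndromes. Under $p'$ the syndrome is uniform on $2^{n/2}$ values. Hence $\|p-p'\|_{\Lone}=2-o(1)$.

Now switch off the drift of $y$ at time $t_*$, and call its final value $y^*$. This changes the law at time $T$ by $o(1)$. Given the state at $t_*$, the vector $v(T)$ is Gaussian and independent of $y^*$. With probability $1-o(1)$ its means are at most $2/R$ in modulus, and its variances are $\frac12-2R^{-4}$. Given $\omega$, the law of $X_T$ is therefore within $o(1)$ of $\mathcal N(0,\frac12\mathrm{Id})\otimes\operatorname{Law}(y^*\mid\omega)$.

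Reflecting the paths $v_a$ with $\omega^x_a=1$ changes no drift of $y$, because each check contains an even number of them. So $\operatorname{Law}(y^*\mid\omega+\omega^x)=\operatorname{Law}(y^*\mid\omega)$ for all $x\in\ker H$.

\textbf{Step 4:} (The test.) Given a word, use it as the top row, draw the other bits uniformly, and simulate $X_T$. By Lemma \ref{l:euler}, polynomially many Euler steps achieve error $o(1)$ in law. By Step 3, the result has law within $o(1)$ of $p$ for a noisy codeword, and of $p'$ for a uniform word.

Accept if the result lies in $A=\{\ph>\ph'\}$, where $\ph$ and $\ph'$ are the two approximations. Wherever $p-p'$ and $\ph-\ph'$ differ in sign, $|p-p'|\le|p-\ph|+|p'-\ph'|$. Thus
\[
\E\int_A(p-p')\ge\int(p-p')_+-\frac15=\frac45-o(1),
\]
which proves (ii).
\end{proof}

\end{document}
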